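# Graph Neural Bandits Beyond One Convolution: Minimax Regret at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose actions are graphs of arbitrary size, with node features in $\mathbb R^d$. The reward has bounded norm for the neural tangent kernel of a graph convolutional network with $L$ message-passing layers. Regret rates that are free of the number of nodes were known for $L=1$, where they are polynomially smaller than the horizon $T$. We determine the rates for $L\ge2$. With ReLU, the minimax regret is $\Theta\big(T/(\log T)^{(2d+1)/(4d-4)}\big)$ for $L=2$. For every $L\ge3$ it is $T/\sqrt{\log T}$, up to powers of $\log\log T$. The lower bounds use only graphs with one-hot features and $\mathrm{polylog}(T)$ nodes. With smooth activations such as tanh, softplus or GELU, the regret is at most $T^{1/2+o(1)}$ at every fixed depth. All upper bounds are independent of the number of nodes and the number of graphs.

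## 1 Introduction

Many sequential design tasks, such as molecule screening, ask a learner to choose a graph and observe a noisy reward. Graph neural network (GNN) bandits model this reward through the graph neural tangent kernel (GNTK) of Du et al. (2019). The guarantees of Kassraie et al. (2022) for phased elimination and of Wu and Amini (2024) for Thompson sampling do not grow with the number of nodes $N$. The reason is that the tangent feature of a graph is an *average* of tangent features of nodes, so estimates for one node pass to the whole graph.

Both works allow a single round of message passing, after which a node is still described by a vector in $\mathbb R^d$. Practical GNNs use several rounds. From the second round on, a node is described by a distribution of neighbors, and the input to the next activation is infinite-dimensional. To our knowledge, it has been open whether polynomial rates free of $N$ survive this change, and what the correct rates are.

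**Contribution.** We answer both questions by applying the averaging idea inside every layer. The quantities that we propagate are Kolmogorov widths and Gaussian widths, which averaging cannot increase.

| Activation | Rounds | Regret, uniformly in $N$ | Source |
|---|---|---|---|
| ReLU | $L=1$ | $\tilde O(T^{1-1/(2d)})$ | Kassraie et al. (2022) |
| ReLU | $L=2$ | $\Theta\big(T(\log T)^{-\frac{2d+1}{4d-4}}\big)$ | Theorem 4.1 |
| ReLU | $L\ge3$ | $T(\log T)^{-1/2}(\log\log T)^{\pm O(1)}$ | Theorem 4.1 |
| Smooth | any $L$ | $O(T^{1/2+\varepsilon})$ for all $\varepsilon>0$ | Theorem 4.2 |

We also obtain the corresponding rates for the maximum information gain.

**Notations.** The dimension $d$, the depth $L$ and the activation are fixed. The constant $C$ may change between occurrences. It depends only on these three objects, as do the constants in $\lesssim$, $\gtrsim$ and $\asymp$. We write $P_V^\perp$ for the orthogonal projection onto $V^\perp$, $\operatorname{conv}$ for the convex hull, and $\|x\|_U^2=\langle x,Ux\rangle$. For $d\ge2$ we set
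$$D=d-1,\qquad \alpha=1+\frac{3}{2D}=\frac{2d+1}{2d-2}.$$

## 2 Related Works

**Graph Bandit.** Kassraie et al. (2022) bound the information gain of the one-convolution GNTK by $\tilde O(T^{1-1/d})$. Wu and Amini (2024) formulate the graph action bandit and analyze Thompson sampling through an effective dimension. Both normalize the aggregated feature and follow it with a multilayer perceptron. Du et al. (2019) define the kernel at all depths, but their learning guarantee also concerns one convolution. Size-free generalization bounds for deep message passing have been derived from covering numbers of graph limit spaces (Levie, 2023; Amran et al., 2026). These concern Lipschitz classes in supervised learning.

**Kernel Bandit.** Regret is controlled from above by information gain (Srinivas et al., 2010), and Ma and Scarlett (2026) give nearly matching general lower bounds. Such results leave open the complexity of a particular kernel, which is our subject. Our reduction to widths uses the projection argument of Vakili et al. (2021), the growing regularization of Whitehouse et al. (2023), and the comparison with the zero reward of Scarlett et al. (2017). Takhanov (2026) relates widths to worst-case kernel eigenvalues.

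**Neural Kernels and Widths.** For fully connected ReLU networks on the sphere, depth does not change the eigenvalue decay (Bietti and Bach, 2021). Theorem 4.1 shows that message-passing depth does. Our two-layer covering uses the multiscale interpolation method of Siegel and Xu (2024), and passing Gaussian widths through layers is in the spirit of Maurer (2016). Cohen and DeVore (2016) and Li and Zhang (2026) show that holomorphic maps nearly preserve algebraic width decay. Lemma 5.5 follows the expansion strategy of Cohen and DeVore without assuming holomorphy.

## 3 Problem Formulation and Methodology

### 3.1 Graph Action Bandit Problem

Let $\mathbb G$ be the collection of all finite undirected graphs whose nodes $v$ carry features $x_v\in\mathbb R^d$ with $\|x_v\|\le1$. The learner knows the horizon $T$ and a finite action set $\mathcal G\subset\mathbb G$. In round $t$ it selects $G_t\in\mathcal G$ and observes $y_t=\mu(G_t)+\epsilon_t$, where the $\epsilon_t$ are independent standard Gaussians. Its regret is
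$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{G\in\mathcal G}\mu(G)-\mu(G_t)\Big).$$

### 3.2 Graph Neural Network Model

Each of the $L$ layers averages over closed neighborhoods, multiplies by a Gaussian weight matrix, and applies an activation $\sigma$. The readout is linear in the mean over all nodes. We work with the infinite-width tangent features of this network.

On a Hilbert space, let $g$ be the centered Gaussian process with $\mathbb E\,g(h)g(h')=\langle h,h'\rangle$. Define the $L^2$-valued maps
$$\varphi(h)=\sigma(g(h)),\qquad \psi(h)=\sigma'(g(h)).$$
Write $\operatorname{avg}_{w\sim v}$ for the mean over $v$ and its neighbors. Starting from $z_v^0=\theta_v^0=x_v$, set
$$h_v^\ell=\operatorname{avg}_{w\sim v}z_w^{\ell-1},\qquad z_v^\ell=\varphi(h_v^\ell),\qquad \theta_v^\ell=\Big[\big(\operatorname{avg}_{w\sim v}\theta_w^{\ell-1}\big)\otimes\psi(h_v^\ell)\Big]\oplus z_v^\ell. \tag{1}$$
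The graph feature $\Phi(G)$ is the mean of $\theta_v^L$ over all nodes of $G$.

The kernel $\langle\Phi(G),\Phi(G')\rangle$ is the GNTK of Du et al. (2019, Section 3.2), with mean aggregation, one dense layer per block and mean readout. By ReLU we mean $\sigma(x)=\sqrt2\max(x,0)$, with $\sigma'(0)=0$.

All our activations have bounded derivative, so all vectors in (1) have norm at most $C$. Fix $\kappa\ge1$ with $\|\Phi\|^2\le\kappa$ on $\mathbb G$.

### 3.3 Regularized Upper Confidence Bounds

The upper bounds are attained by the standard linear UCB rule (Abbasi-Yadkori et al., 2011), run in the span of $\Phi(\mathcal G)$.

> **Algorithm 1.** Input: $T$ and $\lambda\ge\kappa$. Set $U_0=\lambda I$ and $\hat f_0=0$. For $t=1,\dots,T$:
> 1. Set $\beta_t=\sqrt\lambda+\sqrt{\log\det(U_{t-1}/\lambda)+2\log T}$.
> 2. Select $G_t$ maximizing $\langle\hat f_{t-1},\Phi(G)\rangle+\beta_t\|\Phi(G)\|_{U_{t-1}^{-1}}$, and observe $y_t$.
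> 3. Set $U_t=U_{t-1}+\Phi(G_t)\Phi(G_t)^\top$ and $\hat f_t=U_t^{-1}\sum_{i\le t}y_i\Phi(G_i)$.

## 4 Regret Bounds for Deep GNN Bandits

**Information Gain.** Let $\mathbf K_T$ be the Gram matrix of $\Phi(G_1),\dots,\Phi(G_T)$, and define
$$\gamma_T(\mathcal G,\lambda)=\max_{G_1,\dots,G_T\in\mathcal G}\tfrac12\log\det(I+\mathbf K_T/\lambda),\qquad \gamma_T^*=\sup_{\mathcal G}\gamma_T(\mathcal G,1).$$

**Kolmogorov Width.** For a subset $A$ of a Hilbert space, let
$$\rho_M(A)=\inf_{\dim V\le M}\ \sup_{a\in A}\operatorname{dist}(a,V).$$

**Assumption 1 (Bounded RKHS Norm).** We have $\mu=\langle f,\Phi(\cdot)\rangle$ for some $f$ with $\|f\|\le1$.

**Assumption 2 (Smooth Activation).** There are $A,s\ge1$ such that $\|\sigma^{(j)}\|_\infty\le A^j(j!)^s$ for all $j\ge1$.

Assumption 1 is in force throughout. Assumption 2 is used only for Theorem 4.2. By Cauchy's estimate, it holds whenever $\sigma'$ is bounded and analytic in a strip around the real axis. This includes tanh, sigmoid, softplus, erf, sine, GELU and SiLU.

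Let $R_T^*(\mathcal G)$ be the infimum over policies of the supremum of $R_T$ over rewards satisfying Assumption 1. Let $R_T^*=\sup_{\mathcal G}R_T^*(\mathcal G)$.

**Theorem 4.1 (ReLU).** *Let $\sigma$ be ReLU, let $d\ge2$, and let $T$ be sufficiently large.*

*(i) If $L=2$, then*
$$R_T^*\asymp \frac{T}{(\log T)^{\alpha/2}},\qquad \gamma_T^*\asymp \frac{T}{(\log T)^{\alpha}}.$$

*(ii) If $L\ge3$, then*
$$\frac{T}{\sqrt{\log T}\,(\log\log T)^2}\lesssim R_T^*\lesssim\frac{T(\log\log T)^C}{\sqrt{\log T}},\qquad \frac{T}{\log T\,(\log\log T)^4}\lesssim\gamma_T^*\lesssim\frac{T(\log\log T)^C}{\log T}.$$

*Algorithm 1 with $\lambda=\kappa\sqrt T$ attains the regret upper bounds. The lower bounds hold for every action set containing a certain family of $O(T)$ graphs, each with one-hot features and at most $(\log T)^C$ nodes.*

Consequently, when $L\ge2$, no algorithm can guarantee regret $\mathrm{poly}(N,\log|\mathcal G|)\,T^{1-\varepsilon}$ for any fixed $\varepsilon>0$. This applies in particular to algorithms that train networks of any finite width. The polynomial rate for one convolution therefore fails for two, even if a polynomial dependence on $N$ is allowed.

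**Theorem 4.2 (Smooth Activations).** *Under Assumption 2, for all $d,L\ge1$ and $\varepsilon>0$ there is a constant $C_\varepsilon$ such that*
$$\gamma_T^*\le C_\varepsilon T^\varepsilon,\qquad R_T^*\le C_\varepsilon T^{1/2+\varepsilon}.$$
*Algorithm 1 with $\lambda=\kappa$ attains the regret bound.*

The exponent $1/2$ is optimal whenever $\Phi$ is nonconstant, by the usual two-armed lower bound. The two theorems concern different reward classes, because the activation determines the kernel. We do not determine the exact power of $\log\log T$ in Theorem 4.1(ii). Our hard graphs have degrees growing like a power of $\log T$, so the lower bounds make no claim about graphs of bounded degree.

## 5 Proof of the Regret Bounds

We first reduce both theorems to the widths of single layers, and then estimate these widths. The lemmas of this section are proved in Appendix A.

### 5.1 Reduction to Widths

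Let $H_\ell$ be the set of all vectors $h_v^\ell$, over all nodes of all graphs in $\mathbb G$. The first lemma removes the number of nodes from the problem.

**Lemma 5.1 (Averaging).** *For $M\ge1$, we have $\rho_M(H_{\ell+1})\le\rho_M(\varphi(H_\ell))$ and*
$$\rho_{(d+L)M^L}(\Phi(\mathbb G))\lesssim\max_{\ell\le L}\big[\rho_M(\varphi(H_\ell))+\rho_M(\psi(H_\ell))\big].$$

**Lemma 5.2 (Widths and Regret).** *Fix $\mathcal G$, and write $\rho_M=\rho_M(\Phi(\mathcal G))$ and $\gamma=\gamma_T(\mathcal G,\lambda)$.*

*(a) $\gamma\le\frac M2\log(1+\kappa T/\lambda)+T\rho_M^2/(2\lambda)$ for every $M$, and $\gamma_T(\mathcal G,1)\ge\frac T2\log(1+\rho_T^2)$.*

*(b) Algorithm 1 satisfies $R_T\lesssim1+\sqrt{T\gamma(\lambda+\gamma+\log T)}$.*

*(c) $R_T^*(\mathcal G)\ge\frac12\big(T\rho_{4\kappa T}-\sqrt T\big)$.*

### 5.2 Width Bounds

**Lemma 5.3 (ReLU Upper Bound).** *For ReLU, $d\ge2$, $\ell\le L$ and large $M$,*
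$$\rho_M(\varphi(H_\ell))^2+\rho_M(\psi(H_\ell))^2\lesssim\begin{cases}(\log M)^{-\alpha},&\ell\le2,\\ (\log\log M)^C/\log M,&\ell\ge3.\end{cases}$$

ReLU features are direct sums of tensor powers. The main step shows that, at any depth, the powers of degree at most $K$ can be approximated in a space whose log-dimension is about $\sqrt K$. The higher powers carry squared norm $O(K^{-1/2})$, which explains the rate $1/\log M$.

**Lemma 5.4 (Hard Graphs).** *For ReLU, $d,L\ge2$ and every large integer $M$, there is a set $\mathcal G_M$ of at most $M$ graphs, each with one-hot features and at most $(\log M)^C$ nodes, such that*
$$\rho_{M/2}(\Phi(\mathcal G_M))^2\gtrsim\begin{cases}(\log M)^{-\alpha},&L=2,\\ (\log M)^{-1}(\log\log M)^{-4},&L\ge3.\end{cases}$$

Call a bounded set $A$ *rapidly approximable* if $\rho_M(A)=O(M^{-p})$ for every $p$.

**Lemma 5.5 (Smooth Layers).** *Under Assumption 2, if $H$ is rapidly approximable, then so are $\varphi(H)$ and $\psi(H)$.*

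### 5.3 Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $M=T^{1/4}$ and $\rho=\rho_M(\Phi(\mathbb G))$. By Lemmas 5.1 and 5.3, $\rho^2\lesssim(\log T)^{-\alpha}$ if $L=2$, and $\rho^2\lesssim(\log\log T)^C/\log T$ if $L\ge3$. Lemma 5.2(a) gives $\gamma_T^*\lesssim T^{1/4}\log T+T\rho^2$.

For $\lambda=\kappa\sqrt T$, it gives $\gamma\lesssim T^{1/4}\log T+\sqrt T\rho^2$, and in particular $\gamma\lesssim\sqrt T$. Part (b) then yields
$$R_T\lesssim1+\sqrt{T^{3/2}\gamma}\lesssim T^{7/8}\sqrt{\log T}+T\rho .$$
This proves the upper bounds.

For the lower bounds, take $M=\lceil8\kappa T\rceil$ and any $\mathcal G\supset\mathcal G_M$. Both $\rho_T(\Phi(\mathcal G))$ and $\rho_{4\kappa T}(\Phi(\mathcal G))$ are at least $\rho_{M/2}(\Phi(\mathcal G_M))$. Apply Lemma 5.4 and parts (a) and (c) of Lemma 5.2. ∎

*Proof of Theorem 4.2.* The set $H_1\subset\mathbb R^d$ is rapidly approximable. By induction with Lemmas 5.1 and 5.5, so are all the sets $H_\ell$, $\varphi(H_\ell)$ and $\psi(H_\ell)$, and hence so is $\Phi(\mathbb G)$. Lemma 5.2(a) with $M=T^{\varepsilon/2}$ gives $\gamma_T^*=O(T^\varepsilon)$. Since $\gamma_T(\mathcal G,\kappa)\le\gamma_T^*$, part (b) gives the regret bound. ∎

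## Appendix A. Proofs for the Lemmas in the Regret Analysis

### A.1 Proof of Lemma 5.1

The distance to a subspace is a convex function, so averaging does not increase its supremum. Since $H_{\ell+1}\subset\operatorname{conv}\varphi(H_\ell)$, the first claim follows.

For the second claim, we use
$$\operatorname{dist}(a\otimes b,V\otimes W)\le\operatorname{dist}(a,V)\|b\|+\|a\|\operatorname{dist}(b,W).$$
Suppose $V$ approximates all vectors $\theta_w^{\ell-1}$. It approximates their averages equally well. Let $W$ and $W'$ have dimension at most $M$ and approximate $\psi(H_\ell)$ and $\varphi(H_\ell)$, respectively. By (1), the space $(V\otimes W)\oplus W'$ approximates every $\theta_v^\ell$ within $C$ times the sum of the three errors. Starting from $\mathbb R^d$, the dimension after $\ell$ steps is at most $(d+\ell)M^\ell$. The readout is one more average. ∎

### A.2 Proof of Lemma 5.2

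Write $\Phi_t=\Phi(G_t)$. We use the determinant identity
$$\log\det(I+\mathbf K_T/\lambda)=\log\det(U_T/\lambda)=\sum_t\log\big(1+\|\Phi_t\|^2_{U_{t-1}^{-1}}\big). \tag{2}$$

**(a)** Splitting the features along $V\oplus V^\perp$ gives $\mathbf K_T=\mathbf K'+\mathbf K''$, with both terms positive semidefinite and $\operatorname{rank}\mathbf K'\le\dim V$. By concavity,
$$\log\det(I+\mathbf K_T/\lambda)\le\log\det(I+\mathbf K'/\lambda)+\operatorname{tr}\mathbf K''/\lambda .$$
The eigenvalues of $\mathbf K'$ are at most $\kappa T$, so optimizing over $V$ gives the upper bound.

For the lower bound, take $\lambda=1$ and choose each $\Phi_t$ at distance at least $\rho_T$ from the span of its predecessors. The operator $U_{t-1}$ is the identity on the orthogonal complement of that span. Hence every term in (2) is at least $\log(1+\rho_T^2)$.

**(b)** Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/T$, we have $\|\hat f_{t-1}-f\|_{U_{t-1}}\le\beta_t$ for all $t$. On this event, the regret in round $t$ is at most $2\beta_t\|\Phi_t\|_{U_{t-1}^{-1}}$. Since $\lambda\ge\kappa$, these norms are at most $1$, so by (2) their squares sum to at most $4\gamma$. Now apply Cauchy–Schwarz and $\beta_t^2\lesssim\lambda+\gamma+\log T$. The complementary event contributes at most $2\sqrt\kappa$.

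**(c)** Fix a policy, and assume $\rho_{4\kappa T}>0$. Let $\mathbb P_0$ be the law of the interaction when $\mu=0$, and let $\Sigma=\mathbb E_0\sum_t\Phi_t\Phi_t^\top$. Since $\operatorname{tr}\Sigma\le\kappa T$, the eigenvectors with eigenvalue above $1/4$ span a space $V$ of dimension at most $4\kappa T$.

Choose $G^*\in\mathcal G$ with $\|P_V^\perp\Phi(G^*)\|\ge\rho_{4\kappa T}$, and let $f$ be the unit vector along $P_V^\perp\Phi(G^*)$. The corresponding reward satisfies
$$\mu(G^*)\ge\rho_{4\kappa T},\qquad \mathbb E_0\sum_t\mu(G_t)^2=\langle f,\Sigma f\rangle\le\tfrac14 .$$
Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_\mu)\le1/8$, and the total variation distance is at most $1/4$ by Pinsker's inequality.

By Markov's inequality, the event $\sum_t\mu(G_t)^2\le1$ has $\mathbb P_0$-probability at least $3/4$. It therefore has $\mathbb P_\mu$-probability at least $1/2$. On this event the regret is at least $T\rho_{4\kappa T}-\sqrt T$, and elsewhere it is nonnegative. ∎

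### A.3 Proof of Lemma 5.3

We use the tensor representation of Lemma C.1. Let $S_1$ be the unit sphere of $\mathbb R^d$, and let
$$S_{\ell+1}=\{z/\|z\|:z\in\operatorname{conv}\varphi(S_\ell)\}.$$
Every such $z$ has degree-zero coordinate $\pi^{-1/2}$ and norm at most $1$. Hence
$$S_{\ell+1}\subset[1,\sqrt\pi]\cdot\operatorname{conv}\varphi(S_\ell). \tag{3}$$
By homogeneity and induction, $H_\ell\subset[0,1]\cdot S_\ell$. It therefore suffices to bound the widths of $\varphi(S_\ell)$ and $\psi(S_\ell)$. For $\ell=1$, a net of the sphere and the continuity bounds of Lemma C.1 give squared widths $O(M^{-1/D})$.

For larger $\ell$, we use the following consequence of (7). If $\Lambda\ge1$ and $\operatorname{dist}(u^{\otimes k},E_k)^2\lesssim\Lambda k/K$ for $0\le k\le K$, then $E=\bigoplus_{k\le K}E_k$ satisfies
$$\operatorname{dist}(\varphi(u),E)^2+\operatorname{dist}(\psi(u),E)^2\lesssim\Lambda K^{-1/2}. \tag{4}$$

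#### The second layer

**Step 1: A multiscale expansion.** Let $x,y\in\mathbb R^d$ with $\|x\|\ge1$, and view $g$ as a standard Gaussian vector in $\mathbb R^d$. Pointwise,
$$|\varphi(y)-\varphi(x)-\psi(x)g(y-x)|\le\sqrt2\,\|g\|\,\|y-x\|\;\mathbf 1\big\{|\langle g/\|g\|,x\rangle|\le\|y-x\|\big\}.$$
The event is independent of $\|g\|$ and has probability $O(\|y-x\|)$. So the left side has $L^2$ norm $O(\|y-x\|^{3/2})$.

On each face of $[-1,1]^d$, let $I_i$ be piecewise multilinear interpolation on the grid of mesh $2^{-i}$, and set $I_{-1}=0$. Interpolation uses convex weights and reproduces affine maps, so $\|\varphi-I_i\varphi\|\lesssim2^{-3i/2}$ on every face. Since the grids are nested,
$$\varphi=\sum_{i\ge0}I_i(\varphi-I_{i-1}\varphi).$$

Let $A_i$ consist of $0$ and the values of $\sqrt\pi(\varphi-I_{i-1}\varphi)$ at the level-$i$ grid points of all faces. Then $|A_i|\lesssim2^{iD}$, and the elements of $A_i$ have norm $O(2^{-3i/2})$. Every unit vector of $\mathbb R^d$ is a point of a face multiplied by a factor in $(0,1]$. By homogeneity and (3), each $u\in S_2$ therefore has an expansion
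$$u=\sum_{i\ge0}y_i,\qquad y_i\in\operatorname{conv}A_i .$$
Fix one expansion for each $u$.

**Step 2: A partition.** Fix an integer $i_0\ge1$ and set
$$J=i_0D,\qquad n=2^J,\qquad \delta=2^{-3i_0/2}n^{-1/2}.$$
Use Lemma C.3 to approximate $y_i$ by an average of $t_i$ elements of $A_i$, with the following choices.

- For $i=i_0-j$ with $0\le j\le i_0$, take $t_i=n2^{5j}$. The error is $O(\delta2^{-j})$. The logarithm of the number of averages is $O(n2^{-jD}(j+1))$.
- For $i=i_0+j$ with $1\le j\le J$, take $t_i=n2^{-j}$. The error is $O(\delta2^{-j})$. The logarithm of the number of averages is $O(n2^{-j}j)$.
- For $i=i_0+j$ with $j>J$, no approximation is needed, because $\|y_i\|\lesssim\delta2^{-j}$.

Group together the points of $S_2$ that receive the same averages. This gives at most $e^{Cn}$ cells, and within a cell $\|y_i-y_i'\|\lesssim\delta2^{-|i-i_0|}$ for all $i$.

Let $V_0=\{0\}$ and $V_j=\operatorname{span}(A_0\cup\dots\cup A_{i_0+j})$ for $1\le j\le J$. Then $\dim V_j\lesssim n2^{jD}$. For $u,u'$ in one cell and $0\le j\le J$, we have $\|P_{V_j}^\perp(u-u')\|\lesssim\delta2^{-j}$.

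**Step 3: Tensor powers.** Apply Lemma B.1 to each cell, with $u_0$ any point of the cell and
$$p_j=C\delta^24^{-j},\qquad r=C\delta/n,\qquad m_j=n2^{-j}.$$
It gives $\log\dim E_k\lesssim\sum_jn2^{-j}j\lesssim n$ and
$$\operatorname{dist}(u^{\otimes k},E_k)^2\lesssim k\delta^2/n=k/K,\qquad\text{where }K:=n/\delta^2=n^{2\alpha}.$$
The sum of these spaces over all cells and all $k\le K$ has dimension at most $e^{Cn}$. By (4), its squared error is $O(n^{-\alpha})$. Taking the largest $i_0$ with $e^{Cn}\le M$ proves the case $\ell=2$.

#### All layers

Let $w$ be the Gaussian width defined in Lemma C.2. Call a bounded set $S$ *tame* if there is a constant $c$ such that, for every $q\ge1$, some subspace $V$ satisfies
$$\dim V\le e^q,\qquad w(P_V^\perp S)^2\le c\log^c(2+q)/q.$$
A tame set has finite Gaussian width, and $S_1$ is tame because it is finite-dimensional.

Let $S$ be a tame set of unit vectors. We show that $\varphi(S)$ and $\psi(S)$ satisfy the second bound of the lemma, and that $\varphi(S)$ is tame. By (3) and Lemma C.2(a), tameness then passes from $S_\ell$ to $S_{\ell+1}$, which completes the induction. Below, $n=2^J$ is large and $\tilde O$ hides powers of $\log n$.

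**Step 1: A partition.** Apply tameness with $q=2,4,\dots,n$ and take partial sums of the subspaces. This gives $\{0\}=V_0\subset\dots\subset V_J$ and a number $1\le\Lambda=\tilde O(1)$ with
$$\dim V_j\lesssim e^{2^j},\qquad w(P_{V_j}^\perp S)^2\le\Lambda2^{-j}\qquad(0\le j\le J).$$
By Lemma C.2(c), adding at most $e^n$ vectors to $V_J$ also ensures
$$r^2:=\sup_{u\in S}\|P_{V_J}^\perp u\|^2\lesssim\Lambda/n^2 ,$$
and the preceding bounds remain true.

Now apply Lemma C.2(c) to $P_{V_j}^\perp S$ for each $j<J$, and take the common refinement of the induced partitions of $S$. There are at most $e^{Jn}$ cells. Within a cell,
$$\|P_{V_{j-1}}^\perp(u-u')\|^2\le p_j:=C\Lambda2^{-j}/n\qquad(1\le j\le J).$$

**Step 2: Tensor powers.** Set $K=n^2$ and $m_j=\lceil e^2Kp_j+10\log n\rceil$. Since $2^j\le n$, we have $m_j=\tilde O(n2^{-j})$. Apply Lemma B.1 to each cell. For $k\le K$, it gives
$$\eta_k\le Jn^{-10},\qquad \log\dim E_k\lesssim\sum_j2^jm_j=\tilde O(n),\qquad \|\xi_k(u)\|^2\lesssim\Lambda k/K .$$
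Let $E$ be the sum of these spaces over all cells and all $k\le K$. Then $\log\dim E=\tilde O(n)$. By (4), both $\varphi(S)$ and $\psi(S)$ lie within squared distance $\tilde O(1/n)$ of $E$. Choosing $n$ of order $\log M/(\log\log M)^C$ gives the claimed width bound.

**Step 3: Tameness is preserved.** On a cell $X$, put $\xi_k(u)=u^{\otimes k}$ for $k>K$, and let $\xi(u)=\bigoplus_k\sqrt{a_k}\,\xi_k(u)$. Then $P_E^\perp\varphi(u)=P_E^\perp\xi(u)$. By (7),
$$\|\xi(u)\|^2\lesssim\Lambda/K+K^{-3/2}\lesssim\Lambda/n^2 .$$
For $u,u'\in X$ and $\Delta=u-u'$, Lemma B.1(b) together with (6) and (7) gives
$$\begin{aligned}\|\xi(u)-\xi(u')\|^2&\le2\|P_{V_J}^\perp\Delta\|^2+\Big[(8r^2+Jn^{-10})\sum_{k\le K}k^2a_k+\sum_{k>K}ka_k\Big]\|\Delta\|^2\\&\le2\|P_{V_J}^\perp\Delta\|^2+\frac{C\Lambda}{n}\|\Delta\|^2 .\end{aligned}$$
Compare $\xi$ with the map $u\mapsto\sqrt2P_{V_J}^\perp u\oplus\sqrt{C\Lambda/n}\,u$ using Lemma C.2(b). This yields
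$$w(\xi(X))\lesssim w(P_{V_J}^\perp S)+\sqrt{\Lambda/n}\;w(S)+\sqrt\Lambda/n=\tilde O(n^{-1/2}).$$
By Lemma C.2(d), taking the union over cells adds at most $C\sqrt{Jn}\cdot\sqrt\Lambda/n$. Hence $w(P_E^\perp\varphi(S))^2=\tilde O(1/n)$, while $\log\dim E=\tilde O(n)$.

For large $q$, choosing $n$ of order $q/\log^Cq$ verifies the definition of tameness. For bounded $q$ we take $V=\{0\}$, since the same estimate shows $w(\varphi(S))<\infty$. ∎

### A.4 Proof of Lemma 5.4

We first construct rooted trees in which messages travel only towards the root. We then simulate these trees by undirected graphs.

**Step 1: Trees.** A tree of height $0$ is a leaf, and its vector $z$ is a standard basis vector of $\mathbb R^d$. A tree of height $\ell\ge1$ is a root whose children are trees of height $\ell-1$. Its vector $h$ is the mean of the vectors $z$ of its children, and we set $z=\varphi(h)$ and $u=h/\|h\|$.

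Inner products between these vectors at equal heights are nonnegative. Considering the degree-zero coordinate shows that
$$d^{-1/2}\pi^{-(\ell-1)/2}\le\|h\|\le1 .$$

For $K\ge1$, call a family of trees of equal height *$K$-separated* if
$$\sum_{j\ne i}\exp\big(-K\|u_i-u_j\|^2/2\big)\le\tfrac12\quad\text{for every }i.$$
We have $0\le\langle u_i,u_j\rangle\le\exp(-\|u_i-u_j\|^2/2)$. By diagonal dominance, the matrix $[\langle u_i,u_j\rangle^k]$ is then at least $I/2$ for every $k\ge K$. For smaller $k$ it is positive semidefinite. Summing over $k$ and using (7),
$$\lambda_{\min}\big[\langle\varphi(u_i),\varphi(u_j)\rangle\big]\gtrsim K^{-3/2},\qquad \lambda_{\min}\big[\langle\psi(u_i),\psi(u_j)\rangle\big]\gtrsim K^{-1/2}. \tag{5}$$

**Step 2: Large separated families.** For each $M\ge2$, we construct $M$ trees of height $\ell$ that are $K_\ell(M)$-separated.

At height $1$, a root with $m$ leaves realizes $h=a/m$ for any nonnegative integer vector $a$ with coordinate sum $m$. There are at least $m^D/D!$ such vectors. The map $u\mapsto u/\sum_iu_i$ is Lipschitz on the nonnegative part of the sphere, so $\|u-u'\|\gtrsim\|a-a'\|/m$. Summing a Gaussian over $\mathbb Z^d\setminus\{0\}$ shows that the family is $Cm^2$-separated. We can therefore take $m\lesssim M^{1/D}$ and $K_1(M)=CM^{2/D}$.

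For height $\ell+1$, put $n=\lceil8\log(M+1)\rceil$. Take $n$ trees of height $\ell$ that are $K_\ell(n)$-separated, with vectors $z_1,\dots,z_n$. By (5) and the lower bound on $\|h\|$, the Gram matrix of the $z_i$ has smallest eigenvalue $\gtrsim K_\ell(n)^{-3/2}$.

The Gilbert–Varshamov bound provides at least $e^{n/8}$ subsets of $\{1,\dots,n\}$ whose pairwise symmetric differences have size at least $n/4$. Keep $M$ nonempty ones. For each such subset $B$, form the tree whose children are indexed by $B$.

Its direction $u_B$ is a linear combination of the $z_i$, with coefficients at least $1/n$ on $B$ and zero elsewhere. Therefore
$$\|u_B-u_{B'}\|^2\gtrsim K_\ell(n)^{-3/2}/n\qquad(B\ne B'),$$
and we can take $K_{\ell+1}(M)=Cn^2K_\ell(n)^{3/2}$.

This recursion gives $K_2(M)\lesssim(\log M)^{2\alpha}$. Since $2\alpha\le5$, induction gives $K_\ell(M)\lesssim(\log M)^5$ for all $\ell\ge2$. For $L\ge3$ and large $M$, it follows that
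$$K_L(M)\lesssim(\log M)^2(\log\log M)^{8}.$$
For $L\ge2$, every node of the resulting trees has $O(\log M)$ children.

Consider the vectors $h_i\otimes\psi(h_i)$ at the roots of the $M$ trees of height $L$. By (5) and the Schur product theorem, their Gram matrix is at least $\tau^2I$, where $\tau^2\asymp K_L(M)^{-1/2}$. Their squared distances to any subspace of dimension at most $M/2$ thus sum to at least $\tau^2M/2$. Their width $\rho_{M/2}$ is therefore at least $\tau/\sqrt2$.

**Step 3: Undirected graphs.** Fix one of these trees, with root vector $h$. Let $Q$ be a large integer, at least the number of nodes of the tree. Replace the root by a class of $Q^{3L+2}$ vertices, and every other node by a class of $Q^{3L}$ vertices. Vertices in a leaf class carry the basis vector of the leaf. All other vertices carry the first basis vector.

For each tree edge between depths $i$ and $i+1$, cut each of the two classes into $Q^{3L-3i-1}$ equal blocks. Join corresponding blocks by complete bipartite graphs. Call the resulting graph $G$. It has at most $2Q^{3L+2}$ vertices.

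A vertex at depth $i<L$ has exactly $Q^{3i+1}$ neighbors in each child class and at most $Q^{3i}$ other neighbors. So its neighborhood average weights the child classes equally, and gives total weight at most $2/Q$ to everything else.

All vectors $z_v^\ell$ have norm at most $1$, and $\varphi$ is Lipschitz. By induction on $\ell$, if $v$ belongs to the class of a tree node of height $\ell$, then $h_v^\ell$ is within $C/Q$ of the vector $h$ of that node. For $v$ in the root class, Lemma C.1 then gives
$$\|h_v^L\otimes\psi(h_v^L)-h\otimes\psi(h)\|\lesssim Q^{-1/2}.$$

Since $z_w^{L-1}$ is a direct summand of $\theta_w^{L-1}$, a fixed orthogonal projection $\Pi$ sends every $\theta_v^L$ to $h_v^L\otimes\psi(h_v^L)$. The root class contains all but a fraction $1/Q$ of the vertices. Hence
$$\|\Pi\Phi(G)-h\otimes\psi(h)\|\lesssim Q^{-1/2}.$$
Choose $Q=\lceil(\log M)^C\rceil$ so that this error is at most $\tau/2$, and let $\mathcal G_M$ consist of the resulting graphs. Projections do not increase widths, so $\rho_{M/2}(\Phi(\mathcal G_M))\ge\tau/\sqrt2-\tau/2$. ∎

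### A.5 Proof of Lemma 5.5

Choose subspaces $V_j$ of dimension at most $2^j$ that approximate $H$ within $\rho_{2^j}(H)+e^{-2^j}$. Take an orthonormal system $(e_i)$ adapted to $V_0\subset V_0+V_1\subset\cdots$. Then $e_i\perp V_j$ for $i\ge2^{j+1}$. Every $h\in H$ thus has an expansion $h=\sum_ih_ie_i$ with $|h_i|\le C_qi^{-q}$ for every $q$, uniformly over $H$.

Let $F$ be $\sigma$ or $\sigma'$, and put $g_i=g(e_i)$. By Hölder's inequality, a product of $m$ standard Gaussians has $L^2$ norm at most $(2m)^{m/2}$. By Assumption 2, there is a constant $B$ such that
$$\|F^{(m)}\|_\infty(2m)^{m/2}/m!\le(Bm^s)^m\qquad(m\ge1).$$

Fix $p\ge1$, and define the norm $|y|_p=\sum_i(2i)^p|y_i|$, which dominates $\|y\|$. For large $M$, set $J=\lceil p\log_2M\rceil$ and $\delta=1/(2BJ^s)$.

Taking $q=p+1+2s$ shows that the coordinates beyond $C_p\sqrt J$ contribute at most $\delta/4$ to $|h|_p$. Rounding the remaining coordinates partitions $H$ into at most $\exp(C_p\sqrt J\log J)$ cells of $|\cdot|_p$-diameter at most $\delta$. For large $M$, this number is at most $M$.

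Fix a point $h^0$ in a cell. For $h$ in that cell, put $y=h-h^0$. Taylor's theorem gives
$$F(g(h))=\sum_{m<J}\ \sum_{i_1,\dots,i_m}y_{i_1}\cdots y_{i_m}\,\frac{F^{(m)}(g(h^0))\,g_{i_1}\cdots g_{i_m}}{m!}+\mathcal R,$$
where $\|\mathcal R\|_{L^2}\le(BJ^s\delta)^J\le M^{-p}$.

Keep the words $(i_1,\dots,i_m)$ with $\prod_a(2i_a)\le M$, including the empty word. Their number is at most
$$M^2\sum_{m\ge0}\Big(\sum_i(2i)^{-2}\Big)^m\le2M^2 .$$
The discarded terms have total norm at most $M^{-p}\sum_{1\le m<J}(Bm^s\delta)^m\le M^{-p}$.

The random variables in the retained terms depend only on the cell and the word. Over all cells, they span a space of dimension at most $2M^3$, which approximates every $F(g(h))$ within $2M^{-p}$. Since $p$ was arbitrary, the lemma follows. ∎

## Appendix B. Technical Lemma

For unit vectors $u,u'$, we have
$$\|u^{\otimes k}-u'^{\otimes k}\|^2=2-2\langle u,u'\rangle^k\le k\|u-u'\|^2. \tag{6}$$

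**Lemma B.1 (Compression of Tensor Powers).** *Let $\{0\}=V_0\subset\dots\subset V_J$ be finite-dimensional subspaces, let $u_0$ be a unit vector, and let $m_1,\dots,m_J$ be positive integers. Let $X$ be a set of unit vectors such that every $u\in X$ satisfies*
$$\|P_{V_{j-1}}^\perp(u-u_0)\|^2\le p_j\quad(1\le j\le J),\qquad \operatorname{dist}(u,V_J+\mathbb Ru_0)\le r.$$
*Put $\eta_k=\sum_j(ekp_j/m_j)^{m_j}$. For each $k\ge0$, there are a subspace $E_k$ with $\dim E_k\le\prod_j\binom{\dim V_j+m_j}{m_j}$ and a map $\xi_k$ on $X$ with $u^{\otimes k}-\xi_k(u)\in E_k$, such that for all $u,u'\in X$:*

*(a) $\|\xi_k(u)\|^2\le kr^2+\min\big\{\eta_k,\ k\sum_jp_j/m_j\big\}$.*

*(b) $\|\xi_k(u)-\xi_k(u')\|^2\le2k\|P_{V_J}^\perp(u-u')\|^2+k^2(8r^2+\eta_k)\|u-u'\|^2$.*

*Proof.* Let $W_j=V_j+\mathbb Ru_0$. Decompose the space orthogonally into
$$F_0=W_0,\qquad F_j=W_j\ominus W_{j-1}\quad(1\le j\le J),\qquad F_\infty=W_J^\perp .$$
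For $u\in X$, the squared norms of the components form a probability distribution on the letters $0,1,\dots,J,\infty$. For $1\le j\le J$, the letter $j$ has probability at most $\operatorname{dist}(u,W_{j-1})^2\le p_j$. The letter $\infty$ has probability at most $r^2$.

The $k$-th tensor power of the space splits orthogonally according to words of length $k$. For a tensor product of unit vectors, the squared norm of the component on a set of words equals the probability of that set when the letters are drawn independently.

Call a word *external* if it contains $\infty$. Call it *overfull* if it is not external and some letter $j\ge1$ occurs more than $m_j$ times. Call it *good* otherwise. Let $\xi_k(u)$ be the component of $u^{\otimes k}$ on the external and overfull words.

*Dimension.* Choose an orthonormal basis adapted to the $F_j$. The good component of $u^{\otimes k}$ is a vector-valued homogeneous polynomial of degree $k$ in the coordinates of $u$ in $W_J$. It has degree at most $m_j$ in the coordinates of $F_j$ for $j\ge1$. Since $\dim F_0=1$, a monomial is determined by its exponents outside $F_0$. Since $\dim F_j\le\dim V_j$, the number of monomials is at most the stated product. Let $E_k$ be the span of their coefficients.

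*Part (a).* A random word is external with probability at most $kr^2$. By Markov's inequality, it is overfull with probability at most $k\sum_jp_j/m_j$. By a union bound, this probability is also at most $\sum_j\binom k{m_j}p_j^{m_j}\le\eta_k$.

*Part (b).* Let $\Delta=u-u'$. We have
$$u^{\otimes k}-u'^{\otimes k}=\sum_{i=1}^ku^{\otimes(i-1)}\otimes\Delta\otimes u'^{\otimes(k-i)}.$$
In an overfull word, some letter $j\ge1$ occurs at least $m_j$ times outside position $i$. By the same union bound, the overfull component of each summand has norm at most $\sqrt{\eta_k}\|\Delta\|$. The overfull words thus contribute at most $k^2\eta_k\|\Delta\|^2$.

Let $P$ be the projection onto $W_J$. Sorting the external words by the first occurrence of $\infty$ writes the external component of $u^{\otimes k}$ as
$$\sum_{i=1}^k(Pu)^{\otimes(i-1)}\otimes(u-Pu)\otimes u^{\otimes(k-i)}.$$
The summands lie in fixed, mutually orthogonal subspaces. Replace $u$ by $u'$ in the three factors, one at a time. By (6), each summand changes by at most $\|P_{V_J}^\perp\Delta\|+2r\sqrt k\|\Delta\|$. The external words thus contribute at most $2k\|P_{V_J}^\perp\Delta\|^2+8k^2r^2\|\Delta\|^2$. ∎

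## Appendix C. Supporting Lemmas

The following facts are standard. Lemma C.1 follows by expanding the arc-cosine kernels of Cho and Saul (2009). For Lemmas C.2 and C.3, see Vershynin (2018).

**Lemma C.1 (ReLU Features).** *For unit vectors $u,u'$ with $t=\langle u,u'\rangle$,*
$$\langle\psi(u),\psi(u')\rangle=1-\frac{\arccos t}{\pi}=\sum_{k\ge0}b_kt^k,\qquad \langle\varphi(u),\varphi(u')\rangle=\sum_{k\ge0}a_kt^k .$$
*Here $b_0=1/2$, $b_k\asymp k^{-3/2}$ for odd $k$, and $b_k=0$ for even $k\ge2$. Also $a_0=1/\pi$ and $a_k=b_{k-1}/k$ for $k\ge1$. Consequently $\sum_kka_k=1$, and for $K\ge1$,*
$$\sum_{k>K}a_k\asymp K^{-3/2},\qquad \sum_{k>K}b_k\asymp\sum_{k>K}ka_k\asymp K^{-1/2},\qquad \sum_{k\le K}(kb_k+k^2a_k)\lesssim K^{1/2}. \tag{7}$$
*For $c>0$, we have $\varphi(ch)=c\varphi(h)$ and $\psi(ch)=\psi(h)$. Moreover, $\|\varphi(h)\|=\|h\|$, the map $\varphi$ is $\sqrt2$-Lipschitz, and $\|\psi(u)-\psi(u')\|^2\le\|u-u'\|$.*

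Only inner products matter in (1). For unit $u$, we may therefore identify $\varphi(u)$ with $\bigoplus_k\sqrt{a_k}\,u^{\otimes k}$ and $\psi(u)$ with $\bigoplus_k\sqrt{b_k}\,u^{\otimes k}$.

**Lemma C.2 (Gaussian Width).** *Let $w(A)$ be the supremum of $\mathbb E\max_{a\in A'}|g(a)|$ over finite $A'\subset A$.*

*(a) We have $w([0,1]\cdot\operatorname{conv}A)=w(A)$ and $w(A+B)\le w(A)+w(B)$. Orthogonal projections do not increase $w$.*

*(b) (Sudakov–Fernique.) If $\|F(x)-F(y)\|\le\|\tilde F(x)-\tilde F(y)\|$ for all $x,y\in X$, then $w(F(X))\le2w(\tilde F(X))+\sup_X\|F\|$.*

*(c) (Sudakov minoration.) For $n\ge1$, the set $A$ can be partitioned into at most $e^n$ sets of diameter at most $Cw(A)/\sqrt n$.*

*(d) (Gaussian concentration.) If $A_1,\dots,A_M$ lie in the centered ball of radius $r$, then $w(\bigcup_iA_i)\le\max_iw(A_i)+Cr\sqrt{\log M}$.*

**Lemma C.3 (Maurey).** *Let $A$ be a finite subset of the centered ball of radius $r$ in a Hilbert space, and let $t$ be a positive integer. Every point of $\operatorname{conv}A$ is within $r/\sqrt t$ of an average of $t$ elements of $A$, with repetition allowed. There are at most $\binom{|A|+t}{t}$ such averages, and $\log\binom{a+b}{a}\le a\log(e(1+b/a))$ for all positive integers $a,b$.*
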